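\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf The invariant EKF-SLAM with small noise:\\ pose and landmark consistency over exponentially long times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether the covariance returned by the invariant extended Kalman filter for SLAM describes the error the filter really makes. Barrau and Bonnabel proved that its linearized model gains no information about the global frame. We treat the non-linear noisy problem itself, in two and three dimensions. We assume Gaussian noises and initial errors of small size $\eps$, correct tuning, a bounded trajectory, finitely many landmarks, and persistent excitation. After $n$ steps the true error equals the Gaussian error of the ideal Kalman filter, up to a relative discrepancy of order $\eps+\eps^2\log n$ in probability, as long as this quantity is small. Hence the normalized squared errors of the pose and of each landmark are asymptotically chi-square when $\log n=o(\eps^{-2})$. Under our assumptions this time scale is optimal: on a family of range-only problems, no estimator remains accurate after $8\exp(4/\eps^2)$ steps. For the whole state the chi-square limit holds when $n=o(\eps^{-2})$, and we show in the plane that this scale is optimal too.
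\end{abstract}

\section{Introduction}

A filter for simultaneous localization and mapping (SLAM) returns an estimate and a covariance matrix. It is called consistent when the matrix matches the dispersion of the true error, which is usually tested with the normalized estimation error squared (NEES) \cite{BS}. The extended Kalman filter (EKF) fails this test on long runs \cite{JU,Bailey}. Huang, Mourikis and Roumeliotis \cite{HMR} traced the failure to information that the EKF wrongly collects about the global frame.

Barrau and Bonnabel \cite{BB} proposed the Invariant (I)EKF-SLAM as a remedy. Their main theorem states that global rotations and translations are unobservable for its linearized model, whatever the estimates. They deduce that the reported information along those directions never increases. These statements concern the matrices of the filter, and the true error appears in neither. That the NEES has the right size, and that the IEKF is as accurate as the ideal EKF linearized on the true trajectory, was observed in \cite{BB} by simulation.

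In the present paper we prove both facts for the same algorithm, when the noise level $\eps$ is small and the robot keeps revisiting a finite map. The precise assumptions are in Section \ref{sec:ass}. Over a fixed number of steps such a result is Taylor's formula, and holds for the standard EKF too. The difficulty lies in the dependence on the number $n$ of steps. We obtain the following.
\begin{itemize}
\item The error of the IEKF differs from that of the ideal filter by a relative amount $O(\eps+\eps^2\log n)$ in probability, while this amount is small. The covariance and the information about the global frame differ by a relative amount $O(\eps)$ (Theorem \ref{thm:main}).
\item The NEES of the pose, and that of each landmark, are asymptotically chi-square if $\eps^2\log n\to0$. For the whole state this holds if $\eps^2n\to0$ (Theorem \ref{thm:nees}).
\item Neither time scale can be extended under the same assumptions (Propositions \ref{prop:full} and \ref{prop:none}).
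\end{itemize}

\subsection{Links and differences with previous literature}

The closest work after \cite{BB} is that of Zhang et al.\ \cite{Zhang}. They prove in 3D that the output of the filter is invariant under stochastic rigid transformations. They also compute its covariance for a robot that stands still and then moves one step. Brossard, Barrau and Bonnabel \cite{Brossard} extend the theorems of \cite{BB} to general systems with symmetries. Song, Zhao and Huang \cite{Song} give necessary and sufficient conditions, for a class of systems, under which an EKF keeps the right unobservable subspace. The recent multi-robot filter of \cite{Xu} preserves this subspace, and is consistent within a first-order error model. None of these results controls the terms neglected by the linearization. To our knowledge, their accumulation along a long noisy run has not been bounded before.

General results on the EKF do control such terms, but under hypotheses that exclude SLAM. The stability theorem for the IEKF \cite{BBstable} is noise-free and needs uniform observability. The stochastic bound of Reif et al.\ \cite{Reif} needs a covariance bounded from below. The time-uniform small-noise bounds of Picard \cite{Picard}, extended in \cite{Njiasse}, rest on injectivity or detectability. In SLAM the covariance of the shape of the map tends to zero, while an error on the frame is never forgotten.

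Several of our tools are classical. Separating the shape of a map from its frame is standard \cite{Diss,MR,Triggs}. Our factorization of the covariance combines Friedland's two-stage filter \cite{Friedland} with the backward regression of Rauch, Tung and Striebel \cite{RTS}. The bounds on the linear filter follow the method of Deyst and Price \cite{DP}. The new step is the analysis of the frame: we compute the second-order terms that the IEKF injects there, and prove that their sum stays bounded.

\subsection{Paper's organization}

Section \ref{sec:alg} presents the problem, the filter and the assumptions. Section \ref{sec:coord} rewrites the filter in coordinates adapted to unobservability. Section \ref{sec:main} contains the main theorem. Section \ref{sec:nees} draws the consequences for the NEES, and Section \ref{sec:lim} shows that the time scales are optimal. Two auxiliary propositions on the linear filter are proved in the appendix.

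\section{The IEKF-SLAM algorithm}\label{sec:alg}

\subsection{The considered SLAM problem}

Let $d\in\{2,3\}$ and $m=d(d+1)/2$. For $\alpha\in\RR^{m-d}$, let $\alpha^\wedge$ be the associated $d\times d$ skew-symmetric matrix and let $B(\alpha)=\int_0^1e^{u\alpha^\wedge}du$. The exponential of $SE(d)$ is $\exp(\alpha,v)=(e^{\alpha^\wedge},B(\alpha)v)$. The adjoint matrix is defined by $T\exp(w)T^{-1}=\exp(\mathrm{Ad}_Tw)$.

The state $X_n=(T_n,p)$ consists of the pose $T_n=(R_n,x_n)\in SE(d)$ and of fixed landmarks $p=(p^1,\dots,p^K)$. The model is
\begin{equation}\label{model}
T_n=T_{n-1}\exp(w_n)\,\Omega_n,\qquad
Y_n=\Big(\tilde h\big(R_n^T(p^j-x_n)\big)\Big)_{j\in\mathcal V_n}+V_n .
\end{equation}
Here $\Omega_n\in SE(d)$ is the odometry reading, and $\mathcal V_n$ is the deterministic set of landmarks seen at time $n$. The noises $w_n,V_n$ have covariances $\eps^2Q_n$ and $\eps^2\tilde R_n$.

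\subsection{Statement of the IEKF equations}

Following \cite{BB}, the error $\xi=(\xi^R,\xi^x,\xi^1,\dots,\xi^K)$ of an estimate $\hat X$ is defined by
\begin{equation}\label{xi}
(\xi^R)^\wedge=\log(R\hat R^T),\quad \xi^x=x-\hat x-(\xi^R)^\wedge\hat x,\quad \xi^j=p^j-\hat p^j-(\xi^R)^\wedge\hat p^j .
\end{equation}
Define $dK\times m$ matrices by
\[
N(p)(\alpha,v)=(\alpha^\wedge p^j+v)_j,\qquad N'(p)(\alpha,v)=(\alpha^\wedge p^j)_j ,
\]
so that $N(p+\pi)=N(p)+N'(\pi)$. We write $\hat X_n,P_n,\xi_n$ for the quantities after the $n$-th update, and use a minus superscript for those just before it. The Jacobians are
\[
G_nw=\big(A_nw,\,-N'(\hat p_{n-1})A_nw\big),\qquad H_n\xi=D_n\,(\xi^j-\xi^x)_j .
\]
Here $A_n=\mathrm{Ad}_{\hat T_{n-1}}$ and $D_ny=(\nabla\tilde h(\hat q^j_n)(\hat R_n^-)^Ty^j)_{j\in\mathcal V_n}$, with $\hat q_n^j=(\hat R_n^-)^T(\hat p^j_{n-1}-\hat x_n^-)$. The filter of \cite{BB} reads as follows.

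\medskip\noindent\textbf{Propagation.} $\hat T_n^-=\hat T_{n-1}\Omega_n$ and $P_n^-=P_{n-1}+\eps^2G_nQ_nG_n^T$.

\medskip\noindent\textbf{Update.} Let $z_n=Y_n-(\tilde h(\hat q_n^j))_{j\in\mathcal V_n}$ and
\[
K_n=P_n^-H_n^T(H_nP_n^-H_n^T+\eps^2\tilde R_n)^{-1},\qquad P_n=(I-K_nH_n)P_n^- .
\]
Writing $K_nz_n=(\alpha_n,v^x_n,v_n^1,\dots,v_n^K)$, set
\[
\hat T_n=\exp(\alpha_n,v_n^x)\,\hat T_n^-,\qquad \hat p_n^j=e^{\alpha_n^\wedge}\hat p^j_{n-1}+B(\alpha_n)v_n^j .
\]

\begin{rem}
The motion model \eqref{model} is the group form used in the appendix of \cite{BB}. For the Euler form used in its main text, the exact Jacobian is obtained by taking for $A_n$ the adjoint of $(\hat R_{n-1},\hat x_n^-)$, as in \cite{Xu}. Our proofs are then unchanged.
\end{rem}

\subsection{Assumptions and the ideal filter}\label{sec:ass}

Let $\bar X_n=(\bar T_n,\bar p)$ be a deterministic reference trajectory, unknown to the filter. Let $\bar A_n,\bar D_n,\bar G_n,\bar H_n$ be the Jacobians evaluated along it, and let $\bar N=N(\bar p)$. We write $|\cdot|$ for Euclidean and operator norms. We fix $C_0\ge1$, $\lambda_0\in(0,1)$ and an integer $\tau\ge1$, and assume the following for all $n$.

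\begin{description}
\item[(A1) Noises.] The vectors $\eta,w_1,V_1,w_2,V_2,\dots$ are independent, centered and Gaussian. The initial noise $\eta$ has covariance $\eps^2I$, and $|Q_n|,|\tilde R_n^{\pm1}|\le C_0$.
\item[(A2) Trajectory.] We have $|\bar x_n|,|\bar p|\le C_0$ and
\[
|X_n-\bar X_n|\le C_0\Big(|\eta|+\sum_{k=1}^n\lambda_0^{n-k}|w_k|\Big).
\]
Within distance $1/C_0$ of the points $\bar R_n^T(\bar p^j-\bar x_n)$, $j\in\mathcal V_n$, the function $\tilde h$ is $C^2$, with first and second derivatives bounded by $C_0$.
\item[(A3) Excitation.] Each of the following matrices is $\succeq I/C_0$:
\[
\bar N^T\bar N,\qquad \sum_{k=n+1}^{n+\tau}\bar D_k^T\bar D_k,\qquad \sum_{k=n+1}^{n+\tau}\bar A_kQ_k\bar A_k^T .
\]
\item[(A4) Initialization.] There is a deterministic matrix $Z$ with $|(ZZ^T)^{\pm1}|\le C_0$ such that, whenever $|\eta|\le1/C_0$,
\[
|\xi_0-Z\eta|\le C_0|\eta|^2,\qquad |\eps^{-2}P_0-ZZ^T|\le C_0|\eta| .
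\]
\end{description}

\begin{rem}
In the usual Monte-Carlo experiment the true trajectory is fixed and the odometry is noisy, so $X_n=\bar X_n$. The first condition of (A3) says that the landmarks are not all equal (in 3D, not aligned). The second holds for relative position or range and bearing sensors if each landmark is seen once every $\tau$ steps. For bearing-only or range-only sensors it asks for varied viewpoints. The third allows singular $Q_n$, as for a wheeled robot.

Time $0$ may be the end of a first lap of fixed length, during which the landmarks are initialized by inverting the observations. If $\eta$ collects the noises of that lap and the resulting first-order covariance is invertible, then (A4) is Taylor's formula.
\end{rem}

The \emph{ideal filter} computes $\bar K_n,\bar P_n$ with the barred Jacobians, starting from $\bar P_0=\eps^2ZZ^T$. Its error is defined from the same noises by $\bar\xi_0=Z\eta$ and
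\[
\bar\xi_n^-=\bar\xi_{n-1}+\bar G_nw_n,\qquad \bar z_n=\bar H_n\bar\xi_n^-+V_n,\qquad \bar\xi_n=\bar\xi_n^--\bar K_n\bar z_n .
\]
This is a linear Kalman filter, so $\bar\xi_n\sim\mathcal N(0,\bar P_n)$ exactly.

Throughout, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $C_0,\lambda_0,\tau$ and the dimensions. We put $\ell_n=\log(n+2)$. In estimates, a factor or divisor $n$ is read as $1$ when $n=0$.

\section{Unobservability and the structure of the IEKF}\label{sec:coord}

\subsection{The unobservable shifts}

Infinitesimal motions of the global frame are the vectors $U(\alpha,v)=(\alpha,v,v,\dots,v)$. In our notation the known results read as follows.

\begin{prop}[\cite{BB} for $d=2$; \cite{Brossard} in general]\label{prop:BB}
Whatever the estimates, $H_nU=0$. If $P_0$ is invertible, then $U^TP_n^{-1}U\preceq U^TP_{n-1}^{-1}U$.
\end{prop}

\subsection{Frame, shape and relative pose}

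Let the columns of $S$ be an orthonormal basis of the orthogonal complement of the range of $\bar N$. For $\hat p$ near $\bar p$, the square matrix $[N(\hat p),S]$ has a bounded inverse. We can then replace $\xi$ by the linear coordinates $\zeta=(g,s,r)$ defined by
\begin{equation}\label{zeta}
(\xi^R,\xi^x)=g+r,\qquad (\xi^j-\xi^x)_j=Ss-N(\hat p)r .
\end{equation}
For the true error, \eqref{xi} gives the exact relation
\begin{equation}\label{map}
p-\hat p=N(\hat p)g+Ss .
\end{equation}
Thus $g$ is the error on the frame of the map, $s$ the error on its shape, and $r$ the error on the pose relative to the map. In these coordinates,
\[
Ug=(g,0,0),\qquad G_nw=(0,0,A_nw),\qquad H_n\xi=H_n^ss+H_n^rr,
\]
where $H_n^s=D_nS$ and $H_n^r=-D_nN(\hat p_{n-1})$.

We describe the positive definite matrix $\eps^{-2}P$ by the six blocks of its triangular factorization. For a Gaussian vector having this covariance, they are defined by requiring that
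\begin{equation}\label{blocks}
s,\qquad r-\Gamma s,\qquad \gamma:=g-\Lambda^ss-\Lambda^rr
\end{equation}
be independent, with covariances $M$, $\Sigma$, $\Xi$ respectively. In particular
\begin{equation}\label{info}
\eps^2U^TP^{-1}U=\Xi^{-1},\qquad P\succeq\eps^2U\Xi U^T .
\end{equation}
The blocks of $P_n$, the true error $\zeta_n$, and $\gamma_n=g_n-\Lambda_n^ss_n-\Lambda_n^rr_n$ all refer to the coordinates at $\hat p_n$.

\begin{prop}\label{prop:rec}
Suppose that $P_{n-1}\succ0$ and that the coordinates are defined at $\hat p_{n-1}$ and $\hat p_n$. Put
\begin{gather*}
\Sigma_n^-=\Sigma_{n-1}+A_nQ_nA_n^T,\qquad \Phi_n=\Sigma_{n-1}(\Sigma_n^-)^{-1},\qquad E_n=(I-\Phi_n)\Gamma_{n-1},\\
W_n=H_n^r\Sigma_n^-(H_n^r)^T+\tilde R_n,\qquad L_n=\Sigma_n^-(H_n^r)^TW_n^{-1},\\
F_n=I-L_nH_n^r,\qquad \Psi_n=H_n^s+H_n^r\Gamma_{n-1}.
\end{gather*}
\textup{(i)} The propagation keeps $M$ and $\Gamma$. It turns the other blocks into $\Sigma_n^-$, $\Lambda^r_{n-1}\Phi_n$ and
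\begin{equation}\label{LXi}
\Lambda_n^s=\Lambda_{n-1}^s+\Lambda_{n-1}^rE_n,\qquad
\Xi_n=\Xi_{n-1}+\Lambda_{n-1}^r(I-\Phi_n)\Sigma_{n-1}(\Lambda_{n-1}^r)^T .
\end{equation}
\textup{(ii)} In the coordinates at $\hat p_{n-1}$, the update keeps $\Lambda^s,\Lambda^r,\Xi$. It turns the other blocks into
\begin{equation}\label{upd}
\Sigma_n^+=F_n\Sigma_n^-,\quad \Gamma_n^+=F_n\Gamma_{n-1}-L_nH_n^s,\quad (M_n^+)^{-1}=M_{n-1}^{-1}+\Psi_n^TW_n^{-1}\Psi_n .
\end{equation}
The correction $K_nz_n$ has coordinates
\begin{equation}\label{corr}
\begin{gathered}
\delta s_n=M_n^+\Psi_n^TW_n^{-1}z_n,\qquad \delta r_n=L_nz_n+\Gamma_n^+\delta s_n,\\
\delta g_n=\Lambda_n^s\delta s_n+\Lambda_{n-1}^r\Phi_n\delta r_n .
\end{gathered}
\end{equation}
\textup{(iii)} Let $\pi_n=\hat p_n-\hat p_{n-1}$. Define matrices $a_n^g,a_n^s$ by $N(\hat p_n)a_n^g+Sa_n^s=N'(\pi_n)$, and let $\kappa_n=a_n^g-\Lambda_n^sa_n^s$. Passing to the coordinates at $\hat p_n$ is the map
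\begin{equation}\label{shear}
(g,s,r)\mapsto(g+a_n^gr,\ s+a_n^sr,\ r-a_n^gr).
\end{equation}
It keeps $\Lambda^s$ and $\Xi$, and gives $\Lambda_n^r=(\Lambda_{n-1}^r\Phi_n+\kappa_n)(I-a_n^g)^{-1}$.

\noindent\textup{(iv)} Let $u_n=N(\hat p_{n-1})\delta g_n+S\delta s_n$. Then $\pi_n^j=B(\alpha_n)u_n^j$, and the true error satisfies
\begin{equation}\label{gs}
\binom{g_n}{s_n}=\binom{g_{n-1}-\delta g_n}{s_{n-1}-\delta s_n}-[N(\hat p_n),S]^{-1}\big(N'(\pi_n)(g_{n-1}-\delta g_n)+\pi_n-u_n\big).
\end{equation}
\end{prop}

\begin{proof}
Statements (i) and (ii) are matrix identities, so we may check them on an auxiliary Gaussian vector.

(i) Let $r^-$ be $r$ plus an independent noise of covariance $A_nQ_nA_n^T$. The vector
\[
\mu=r-E_ns-\Phi_nr^-=(r-\Gamma_{n-1}s)-\Phi_n(r^--\Gamma_{n-1}s)
\]
is independent of $(s,r^-,\gamma)$ and has covariance $(I-\Phi_n)\Sigma_{n-1}$. Now substitute $r=E_ns+\Phi_nr^-+\mu$ in $g=\Lambda_{n-1}^ss+\Lambda_{n-1}^rr+\gamma$.

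(ii) The observation $z$ does not involve $g$, so it does not change the law of $g$ given $(s,r^-)$. Given $s$, it has mean $\Psi_ns$ and covariance $W_n$, which yields $M_n^+$ and $\delta s_n$. Given $s$ and $z$, the vector $r^-$ has mean $\Gamma_{n-1}s+L_n(z-\Psi_ns)=\Gamma_n^+s+L_nz$ and covariance $F_n\Sigma_n^-$.

(iii) The map \eqref{shear} preserves $g+r$, and
\[
S(s+a_n^sr)-N(\hat p_n)(r-a_n^gr)=Ss-N(\hat p_{n-1})r .
\]
So it is the change of coordinates. If $(g',s',r')$ is the image of $(g,s,r)$, then $g-\Lambda_n^ss=g'-\Lambda_n^ss'-\kappa_nr$ and $r=(I-a_n^g)^{-1}r'$. Substituting in the residual $g-\Lambda_n^ss-\Lambda_{n-1}^r\Phi_nr$ gives the new blocks.

(iv) We have $e^{\alpha^\wedge}-I=B(\alpha)\alpha^\wedge$, and $v_n^j+\alpha_n^\wedge\hat p_{n-1}^j=u_n^j$ by \eqref{zeta}. This gives $\pi_n$. Then \eqref{gs} follows by writing \eqref{map} at times $n-1$ and $n$.
\end{proof}

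The propagation does not move the map, so it turns the true error into $(g_{n-1},s_{n-1},r_n^-)$. Put $\mu_n=r_{n-1}-E_ns_{n-1}-\Phi_nr_n^-$. Then \eqref{LXi} and \eqref{corr} give
\begin{equation}\label{cons}
(g_{n-1}-\delta g_n)-\Lambda_n^s(s_{n-1}-\delta s_n)-\Lambda_{n-1}^r\Phi_n(r_n^--\delta r_n)=\gamma_{n-1}+\Lambda_{n-1}^r\mu_n .
\end{equation}
The innovation has cancelled, together with all its non-linear terms. This is what $H_nU=0$ means for the true error.

For the ideal filter we use the coordinates at $\bar p$ and put bars on all symbols. Statements (i) and (ii) hold for it, with no change of coordinates afterwards. In particular $\bar\gamma_n=\bar\gamma_{n-1}+\bar\Lambda_{n-1}^r\bar\mu_n$.

\section{Consistency of the IEKF for the noisy problem}\label{sec:main}

\subsection{Preliminary estimates}

The next two propositions concern the ideal filter only. They are proved in the appendix.

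\begin{prop}\label{prop:ideal}
Under \textup{(A1)--(A4)}, the matrices $\bar\Sigma_n^{\pm1}$, $\bar\Xi_n^{\pm1}$, $(n\bar M_n)^{\pm1}$, $\bar\Gamma_n$ and $\bar\Lambda_n^s$ are $O(1)$. There is a constant $\lambda\in(\lambda_0,1)$ such that
\[
\bar F_n\cdots\bar F_{k+1}=O(\lambda^{n-k}),\qquad \bar\Phi_{k+1}\cdots\bar\Phi_n=O(\lambda^{n-k}),\qquad \bar\Lambda_n^r=O(\lambda^n).
\]
\end{prop}

Let $\delta\bar s_k^i$ be the $i$-th component of $\delta\bar s_k$. Define $m\times m$ matrices by $\Upsilon_0^i=0$ and $\Upsilon_k^i=\Upsilon_{k-1}^i\bar\Phi_k+\delta\bar s_k^iI$. We shall meet the following sequences, of degree $\sigma$ in the noises:
\begin{equation}\label{list}
\begin{aligned}
\sigma=1:&\qquad \delta\bar s_k^i,\qquad \Upsilon_{k-1}^i\bar E_k;\\
\sigma=2:&\qquad \Upsilon_{k-1}^i\bar\mu_k,\qquad \delta\bar s_k^i\,\bar r_k,\qquad \delta\bar s_k^i\,\delta\bar r_k .
\end{aligned}
\end{equation}
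Let $\nu_0=|\eta|$ and $\nu_k=|(w_k,V_k)|$ for $k\ge1$. We write $\|\cdot\|_q$ for the $L^q$ norm.

\begin{prop}\label{prop:beta}
Under \textup{(A1)--(A4)} there is a random variable $\beta\ge\eps$, with $\|\beta\|_q\le C\sqrt q\,\eps$ for all $q\ge1$, such that almost surely
\[
\nu_n\le\beta\sqrt{\ell_n},\qquad \sum_{k=0}^n\nu_k^3\le(n+1)\beta^3,\qquad \Big|\sum_{k=j}^nf_k\Big|\le\beta^\sigma j^{-1/4}
\]
for all $n\ge0$, all $j\ge1$, and each sequence $(f_k)$ of degree $\sigma$ in \eqref{list}.
\end{prop}

We measure the size of the noise around time $n$ by
\[
b_n=\Big(\beta^3+\sum_{k=0}^n\lambda^{n-k}\nu_k^3\Big)^{1/3}.
\]
Clearly $\max(\beta,\nu_n)\le b_n\le C\beta\sqrt{\ell_n}$ and $\|b_n\|_q\le C\sqrt q\,\eps$. We will use three summation rules.

First, for $k\le n$ we have $b_k\le\lambda^{-(n-k)/3}b_n$ and $n/k\le1+n-k$. Hence $b_{n-1}=O(b_n)$ and
\begin{equation}\label{R1}
\sum_{k=0}^n\lambda^{n-k}\frac{b_k^j}{k^i}=O\Big(\frac{b_n^j}{n^i}\Big)\qquad(i=0,1,2;\ j=1,2).
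\end{equation}

Second, $\sum_{k\le n}b_k^3=O(n\beta^3)$. H\"older's inequality and summation by parts give, for $j=0,1,2,3$,
\begin{equation}\label{R2}
\sum_{k=0}^nb_k^j=O(n\beta^j),\qquad \sum_{k=0}^n\frac{b_k^j}{k}=O(\beta^j\ell_n),\qquad \sum_{k=0}^n\frac{b_k^j}{k^{5/4}}=O(\beta^j).
\end{equation}

Third, let $(f_k)$ be in \eqref{list}, and let $c_k$ be arbitrary coefficients with $c_0=0$. We have $\sum_{k=1}^nc_kf_k=\sum_{l=1}^n(c_l-c_{l-1})\sum_{k=l}^nf_k$. So, for $j=0,1$,
\begin{equation}\label{R3}
c_k-c_{k-1}=O(b_k^j/k)\ \text{ for }1\le k\le n\quad\Longrightarrow\quad \sum_{k=1}^nc_kf_k=O(\beta^{\sigma+j}).
\end{equation}
This rule holds path by path, so the $c_k$ may depend on the noises in any way.

Let $\mathcal M_k$ be the noise-free ideal update $(s,r)\mapsto(s-\delta s,r-\delta r)$, where $\delta s,\delta r$ are given by the barred version of \eqref{corr} with $z=\bar H_k^ss+\bar H_k^rr$.

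\begin{prop}\label{prop:pert}
Let $j\in\{1,2\}$. Suppose that a sequence satisfies $(s_0,r_0)=O(b_0^j)$ and, for $1\le k\le n$,
\[
(s_k,r_k)=\mathcal M_k(s_{k-1},r_{k-1})+\big(O(b_k^j/k),\,O(b_k^j)\big).
\]
Then $s_k=O(\beta^j)$ and $r_k=O(b_k^j)$ for $k\le n$.
\end{prop}

\begin{proof}
Let $y_k=r_k-\bar\Gamma_ks_k$, so that $z=\bar\Psi_ks_{k-1}+\bar H_k^ry_{k-1}$. By \eqref{upd} and \eqref{corr},
\begin{align*}
y_k&=\bar F_ky_{k-1}+O(b_k^j),\\
\bar M_k^{-1}s_k&=\bar M_{k-1}^{-1}s_{k-1}-\bar\Psi_k^T\bar W_k^{-1}\bar H_k^ry_{k-1}+O(b_k^j).
\end{align*}
Proposition \ref{prop:ideal} and \eqref{R1} give $y_k=O(b_k^j)$. Then \eqref{R2} gives $\bar M_k^{-1}s_k=O(k\beta^j)$, and $\bar M_k=O(1/k)$.
\end{proof}

This applies with $j=1$ to the ideal error $(\bar s_k,\bar r_k)$. Using also $\bar\gamma_k-\bar\gamma_{k-1}=O(\lambda^k|\bar\mu_k|)$ and \eqref{R1}--\eqref{R2}, we obtain
\begin{equation}\label{idealsize}
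\bar s_k,\bar\gamma_k=O(\beta),\qquad \bar\zeta_k,\bar z_k,\bar\mu_k,\delta\bar r_k=O(b_k),\qquad \delta\bar s_k,\Upsilon_k^i=O(b_k/k).
\end{equation}

\subsection{Main result}

By Proposition \ref{prop:ideal}, the ideal covariance $\eps^{-2}\bar P_n$ is bounded, and the eigenvalues of $\eps^2U^T\bar P_n^{-1}U$ lie in $[c,C]$. The left-hand sides below are therefore relative discrepancies.

\begin{thm}\label{thm:main}
Consider the SLAM problem \eqref{model} in dimension $2$ or $3$ and the IEKF, under \textup{(A1)--(A4)}. There are $c,C>0$, independent of $\eps$ and $n$, with the following property. If $t\ge1$ and $t^2\eps^2\ell_n\le c$, then with probability at least $1-e^{-t^2}$ the filter is well defined up to time $n$ and
\begin{align}
\eps^{-1}|\xi_n-\bar\xi_n|&\le C\,(t^2\eps+t^3\eps^2\ell_n),\label{T1}\\
\eps^{-2}|P_n-\bar P_n|&\le C\,t\eps,\label{T2}\\
\eps^{2}\,|U^TP_n^{-1}U-U^T\bar P_n^{-1}U|&\le C\,t\eps .\label{T3}
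\end{align}
\end{thm}

\begin{proof}
Let $\Delta$ denote the difference between a quantity and its ideal counterpart. We prove that there is a constant $c_0>0$ such that, on the event $\beta^2\ell_n\le c_0$,
\begin{equation}\label{claim}
\begin{gathered}
\Delta\Sigma_n,\ \Delta\Gamma_n,\ \Delta\Xi_n,\ n^{-1}\Delta(M_n^{-1}),\ n\Delta\Lambda_n^r=O(b_n),\\
\Delta\Lambda_n^s=O(\beta+\beta^2\ell_n),\\
\Delta s_n,\Delta r_n=O(b_n^2),\qquad \Delta\gamma_n,\Delta g_n=O(b_n^2+\beta^3\ell_n).
\end{gathered}
\end{equation}
On this event $b_k\le C\sqrt{c_0}$ for all $k\le n$. For $n=0$, \eqref{claim} follows from (A2) and (A4), as the coordinates and the blocks depend smoothly on $\hat p_0$ and $\eps^{-2}P_0$.

For $n\ge1$ we assume that at all times $k<n$ the filter and the coordinates are defined, and that
\begin{equation}\label{hyp}
\begin{gathered}
|\Delta\zeta_k|\le b_k,\qquad |\Delta\Lambda_k^s|\le1,\\
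|\Delta\Sigma_k|,\ |\Delta\Gamma_k|,\ k^{-1}|\Delta(M_k^{-1})|,\ k|\Delta\Lambda_k^r|\le b_k^{1/2}.
\end{gathered}
\end{equation}
From \eqref{hyp} alone we derive \eqref{claim}, with constants that depend neither on $n$ nor on $c_0$, provided $c_0$ is small. After decreasing $c_0$ once more, \eqref{claim} implies \eqref{hyp} at time $n$, which closes the induction. In all the steps below, $1\le k\le n$.

\medskip\noindent\emph{Step 1: orders of magnitude.}
By \eqref{hyp}, \eqref{idealsize} and Proposition \ref{prop:ideal},
\[
\zeta_{k-1}=O(b_k),\qquad \Sigma_{k-1}^{\pm1},\ (kM_{k-1})^{\pm1},\ \Gamma_{k-1},\ \Lambda_{k-1}^s,\ k\Lambda_{k-1}^r=O(1).
\]
By (A2) and \eqref{R1}, the true states at times $k-1$ and $k$ are within $O(b_k)$ of the reference. Relation \eqref{map} gives $|p-\hat p_{k-1}|\le Cb_k(1+|p-\hat p_{k-1}|)$, and \eqref{xi} gives the same inequality for $x$. Hence $\hat X_{k-1}-\bar X_{k-1}=O(b_k)$.

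For a bounded pose $T$ and a nearby $\hat T$, the vector $(\xi^R,\xi^x)$ equals $\log(T\hat T^{-1})$ up to second-order terms. Moreover
\[
T_k(\hat T_k^-)^{-1}=T_{k-1}\hat T_{k-1}^{-1}\exp(A_kw_k).
\]
So $\hat T_k^-$ is also within $O(b_k)$ of the reference, and $\Delta A_k,\Delta H_k^s,\Delta H_k^r=O(b_k)$. By \eqref{xi},
\[
R^T(p^j-x)-\hat R^T(\hat p^j-\hat x)=\hat R^T(\xi^j-\xi^x)+O(|\xi|^2).
\]
Taylor's formula applied to the last two identities gives
\begin{equation}\label{taylor}
r_k^-=r_{k-1}+\bar A_kw_k+O(b_k^2),\qquad z_k=\bar H_k^ss_{k-1}+\bar H_k^rr_k^-+V_k+O(b_k^2).
\end{equation}

By \eqref{LXi} and \eqref{upd}, the matrices $(\Sigma_k^+)^{\pm1}$, $(kM_k^+)^{\pm1}$, $\Gamma_k^+$ and $\Lambda_k^s$ are $O(1)$. Proposition \ref{prop:rec} then yields
\begin{equation}\label{sizes}
z_k,\ \delta r_k=O(b_k),\qquad \delta s_k,\ \delta g_k,\ u_k,\ \pi_k,\ a_k^g,\ a_k^s,\ \kappa_k=O(b_k/k).
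\end{equation}
In particular the coordinates are defined at $\hat p_k$. Since $(\alpha_k,v_k^x)=\delta g_k+\delta r_k$, expanding $B$ gives
\begin{equation}\label{Bexp}
\pi_k-u_k=\tfrac12N'(\pi_k)(\delta g_k+\delta r_k)+O(b_k^3/k).
\end{equation}
From \eqref{gs} and $\hat T_k=\exp(\delta g_k+\delta r_k)\hat T_k^-$ we get
\begin{equation}\label{step}
\begin{aligned}
(g_k,s_k)&=(g_{k-1}-\delta g_k,\ s_{k-1}-\delta s_k)+O(b_k^2/k),\\
r_k&=r_k^--\delta r_k+O(b_k^2).
\end{aligned}
\end{equation}
Finally, Proposition \ref{prop:rec}(iii) gives
\begin{equation}\label{Lr}
\Lambda_k^r=\Lambda_{k-1}^r\Phi_k+\kappa_k+O(b_k/k^2).
\end{equation}

\medskip\noindent\emph{Step 2: the covariance blocks other than $\Lambda^s$.}
The inverse covariance of $(s,r)$ is
\[
\begin{pmatrix}M^{-1}+\Gamma^T\Sigma^{-1}\Gamma&-\Gamma^T\Sigma^{-1}\\-\Sigma^{-1}\Gamma&\Sigma^{-1}\end{pmatrix}.
\]
After the update it is $O(k)$. The map \eqref{shear} acts on it by congruence with a matrix $I+O(b_k/k)$, so changes it by $O(b_k)$. Reading off the blocks, we find
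\[
\Sigma_k-\Sigma_k^+,\quad \Gamma_k-\Gamma_k^+,\quad M_k^{-1}-(M_k^+)^{-1}\ =\ O(b_k).
\]

The ideal Riccati map $\Sigma_{k-1}\mapsto\Sigma_k^+$ has differential $X\mapsto\bar F_kX\bar F_k^T$ at $\bar\Sigma_{k-1}$, and bounded second derivatives nearby. Since $|\Delta\Sigma_{k-1}|^2\le b_{k-1}$ and the Jacobians are within $O(b_k)$ of the ideal ones,
\[
\Delta\Sigma_k=\bar F_k\,\Delta\Sigma_{k-1}\bar F_k^T+O(b_k).
\]
Proposition \ref{prop:ideal} and \eqref{R1} give $\Delta\Sigma_k=O(b_k)$. The same bound follows for $\Delta\Phi_k$, $\Delta W_k$, $\Delta L_k$ and $\Delta F_k$. Hence $\Delta\Gamma_k=\bar F_k\Delta\Gamma_{k-1}+O(b_k)$, so $\Delta\Gamma_k$, $\Delta E_k$ and $\Delta\Psi_k$ are $O(b_k)$ as well.

The increments of $\Delta(M_k^{-1})$ are therefore $O(b_k)$. By \eqref{R2}, $\Delta(M_k^{-1})=O(k\beta)$, and so $M_k^+-\bar M_k=O(b_k/k)$.

By \eqref{Lr}, $\Delta\Lambda_k^r=\Delta\Lambda_{k-1}^r\bar\Phi_k+O(b_k/k)$, so \eqref{R1} gives $\Delta\Lambda_k^r=O(b_k/k)$. By \eqref{LXi} the increments of $\Delta\Xi_k$ are then $O(b_k/k^2)$, and $\Delta\Xi_k=O(\beta)$.

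\medskip\noindent\emph{Step 3: the shape and the relative pose.}
By Step 2, the gains $z_k\mapsto\delta s_k$ and $z_k\mapsto\delta r_k$ differ from the ideal ones by $O(b_k/k)$ and $O(b_k)$ respectively. Subtracting the ideal recursion from \eqref{taylor} and \eqref{step} gives
\[
(\Delta s_k,\Delta r_k)=\mathcal M_k(\Delta s_{k-1},\Delta r_{k-1})+\big(O(b_k^2/k),\,O(b_k^2)\big).
\]
We apply Proposition \ref{prop:pert} with $j=2$, and then \eqref{taylor} and \eqref{corr} again. This yields
\begin{equation}\label{obs}
\Delta s_k,\ \Delta r_k,\ \Delta\mu_k,\ \delta r_k-\delta\bar r_k=O(b_k^2),\qquad \delta s_k-\delta\bar s_k=O(b_k^2/k).
\end{equation}

\medskip\noindent\emph{Step 4: the block $\Lambda^s$.}
From now on absolute values no longer suffice, and we identify the leading terms. Put $e_k=b_k^2/k+b_k/k^2$. By \eqref{R2},
\begin{equation}\label{esum}
\sum_{k\le n}e_k=O(\beta+\beta^2\ell_n),\qquad \sum_{k\le n}b_ke_k=O(\beta^2+\beta^3\ell_n).
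\end{equation}
Step 2 gives $\Lambda_{k-1}^r=O(\lambda^k+b_k/k)=O(e_k/b_k)$. Thus $\delta g_k=\Lambda_k^s\delta s_k+O(e_k)$, and by \eqref{Bexp} and \eqref{obs},
\[
\pi_k=(\bar N\Lambda_k^s+S)\,\delta\bar s_k+O(e_k).
\]
By definition $\kappa_k=[I,-\Lambda_k^s]\,[N(\hat p_k),S]^{-1}N'(\pi_k)$. Therefore
\begin{equation}\label{kappa}
\begin{gathered}
\kappa_k=\sum_i\Theta_k^i\,\delta\bar s_k^i+O(e_k),\\
\Theta_k^i:=[I,-\Lambda_k^s]\,[\bar N,S]^{-1}N'\big((\bar N\Lambda_k^s+S)_i\big),
\end{gathered}
\end{equation}
where $(\cdot)_i$ is the $i$-th column. The matrices $\Theta_k^i$ are bounded, and $\Theta_k^i-\Theta_{k-1}^i=O(1/k)$ by \eqref{LXi}.

Now \eqref{Lr} gives
\[
\Delta\Lambda_k^r=\Delta\Lambda_{k-1}^r\bar\Phi_k+\sum_i\Theta_k^i\,\delta\bar s_k^i+O(e_k).
\]
The sequence $\sum_i\Theta_k^i\Upsilon_k^i$ satisfies the same recursion, because $(\Theta_k^i-\Theta_{k-1}^i)\Upsilon_{k-1}^i=O(b_k/k^2)$. The two initial values differ by $O(b_0)$. So \eqref{R1} gives
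\begin{equation}\label{Lr2}
\Delta\Lambda_k^r=\sum_i\Theta_k^i\Upsilon_k^i+O(e_k)\qquad(0\le k\le n).
\end{equation}
Inserting this in \eqref{LXi}, we get
\[
\Delta\Lambda_k^s-\Delta\Lambda_{k-1}^s=\sum_i\Theta_{k-1}^i\big(\Upsilon_{k-1}^i\bar E_k\big)+O(e_k).
\]
By \eqref{R3} with $j=0$ and by \eqref{esum}, $\Delta\Lambda_n^s=O(\beta+\beta^2\ell_n)$.

\medskip\noindent\emph{Step 5: the frame.}
Multiply \eqref{gs} by $[I,-\Lambda_k^s]$. Using \eqref{Bexp} and $\kappa_k\delta g_k=O(b_k^2/k^2)$, we find
\begin{align*}
g_k-\Lambda_k^ss_k={}&(g_{k-1}-\delta g_k)-\Lambda_k^s(s_{k-1}-\delta s_k)\\
&-\kappa_k\big(g_{k-1}+\tfrac12\delta r_k\big)+O(b_ke_k).
\end{align*}
By \eqref{step}, \eqref{Lr} and $\Lambda_{k-1}^r=O(e_k/b_k)$,
\[
\Lambda_k^rr_k=\Lambda_{k-1}^r\Phi_k(r_k^--\delta r_k)+\kappa_kr_k+O(b_ke_k).
\]
Subtracting and using \eqref{cons}, we obtain
\begin{equation}\label{key}
\gamma_k=\gamma_{k-1}+\Lambda_{k-1}^r\mu_k-\kappa_k\big(g_{k-1}+r_k+\tfrac12\delta r_k\big)+O(b_ke_k).
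\end{equation}
We subtract the recursion for $\bar\gamma_k$ and insert \eqref{obs}, \eqref{kappa} and \eqref{Lr2}:
\begin{align*}
\Delta\gamma_k-\Delta\gamma_{k-1}=\sum_i\Big[&\Theta_{k-1}^i\big(\Upsilon_{k-1}^i\bar\mu_k\big)-\Theta_k^i\big(\delta\bar s_k^i\,\bar r_k\big)-\tfrac12\Theta_k^i\big(\delta\bar s_k^i\,\delta\bar r_k\big)\\
&-\big(\Theta_k^ig_{k-1}\big)\,\delta\bar s_k^i\Big]+O(b_ke_k).
\end{align*}
The first three terms sum over $k$ to $O(\beta^2)$, by \eqref{R3} with $\sigma=2$ and $j=0$. The coefficient $\Theta_k^ig_{k-1}$ of the fourth has increments $O(b_k/k)$, by \eqref{sizes} and \eqref{step}. So that term also sums to $O(\beta^2)$, by \eqref{R3} with $\sigma=j=1$. With \eqref{esum} we conclude that $\Delta\gamma_n=O(\beta^2+\beta^3\ell_n)$. Lastly, since $\bar s_n=O(\beta)$,
\[
\Delta g_n=\Delta\gamma_n+\Lambda_n^s\Delta s_n+(\Delta\Lambda_n^s)\bar s_n+\Lambda_n^r\Delta r_n+(\Delta\Lambda_n^r)\bar r_n=O(b_n^2+\beta^3\ell_n).
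\]
This proves \eqref{claim}.

\medskip\noindent\emph{Step 6: conclusion.}
In the coordinates \eqref{zeta}, the matrix $\eps^{-2}P_n$ is a polynomial in the six blocks, in which $\Lambda_n^s$ only occurs multiplied by $M_n=O(1/n)$. It thus differs from its ideal counterpart by $O(b_n+\beta^2\ell_n/n)=O(b_n)$. The linear maps $\zeta\mapsto\xi$ at $\hat p_n$ and at $\bar p$ differ by $O(b_n)$. Together with \eqref{info}, this gives
\[
\Delta\xi_n=O(b_n^2+\beta^3\ell_n),\qquad \eps^{-2}\Delta P_n=O(b_n),\qquad \eps^2\Delta(U^TP_n^{-1}U)=O(b_n).
\]
By Markov's inequality in $L^q$ with $q=t^2$, we have $\beta\le b_n\le Ct\eps$ with probability at least $1-e^{-t^2}$. If $c$ is small enough, this event implies $\beta^2\ell_n\le c_0$, and \eqref{T1}--\eqref{T3} follow.
\end{proof}

\subsection{Interpretation and discussion}

Proposition \ref{prop:BB} says that the reported information about the frame cannot increase. Under (A1)--(A4), estimate \eqref{T3} says that it has the ideal value up to a relative error $O(\eps)$. Estimates \eqref{T1} and \eqref{T2} add that the true error is distributed accordingly.

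The invariant error matters in \eqref{shear}. When the estimate moves, the IEKF transforms its covariance by a matrix $I+O(\eps/n)$ that never feeds $g$ into $(s,r)$. The standard EKF keeps its covariance in Cartesian coordinates. This feeds $g$ into $r$ through the correction of the robot position, which does not decay.

The length of the horizon comes from \eqref{key}. The second-order terms there have size $\eps^2/k$, and nothing damps them. If they added up, they would reach the size $\eps$ of the error when $\log n\approx1/\eps$. They do not, because two of the three quadratic series in \eqref{list} have orthogonal terms, and the means of the third telescope. Only the third-order remainder $\eps^3\log n$ is left.

\section{IEKF consistency and the NEES}\label{sec:nees}

By \eqref{xi}, the orientation error $\xi_n^R$, the position error $x_n-\hat x_n$, the pose error formed by the two, and each landmark error $p^j-\hat p_n^j$ can be written $\mathcal L\xi_n$. The matrix $\mathcal L$ is an affine function of $(\hat x_n,\hat p_n)$. The corresponding NEES, not divided by the dimension, is
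\[
\mathcal E_n=(\mathcal L\xi_n)^T(\mathcal LP_n\mathcal L^T)^{-1}(\mathcal L\xi_n).
\]
The NEES of the whole state corresponds to $\mathcal L=I$. Where $\mathcal E_n$ is undefined we give it an arbitrary value. Let $l$ be the number of rows of $\mathcal L$.

\begin{thm}\label{thm:nees}
Assume \textup{(A1)--(A4)}. Let $\omega=\eps+\eps^2\ell_n$ for the NEES of the orientation, the position, the pose or one landmark. Let $\omega=\eps\sqrt{n+1}$ for the NEES of the whole state. If $\omega\le1/2$, then
\[
\sup_{y\ge0}\big|\PP(\mathcal E_n\le y)-\PP(\chi_l^2\le y)\big|\le C\,\omega\log^{3/2}(1/\omega).
\]
\end{thm}

\begin{proof}
By enlarging $C$ we may suppose that $\omega$ is small. In both cases $\eps^2\ell_n\le\omega$, so we may take $t^2=\log(1/\omega)$ in Theorem \ref{thm:main}. We work on the event of Step 6, which has probability at least $1-\omega$. The ideal NEES $\bar{\mathcal E}_n$ has exactly the law $\chi_l^2$, and its square root has a bounded density. It therefore suffices to show that $|\mathcal E_n^{1/2}-\bar{\mathcal E}_n^{1/2}|\le Ct^3\omega$ on this event.

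In the first case, $\bar{\mathcal L}U$ has a bounded right inverse. So \eqref{info} and Proposition \ref{prop:ideal} give $\bar{\mathcal L}\bar P_n\bar{\mathcal L}^T\succeq c\eps^2I$. Moreover $\mathcal L-\bar{\mathcal L}$ and $\bar\xi_n$ are $O(t\eps)$. The bound follows from \eqref{T1} and \eqref{T2}.

In the second case, \eqref{blocks} gives
\begin{equation}\label{fullnees}
\eps\,\mathcal E_n^{1/2}=\Big|\big(M_n^{-1/2}s_n,\ \Sigma_n^{-1/2}(r_n-\Gamma_ns_n),\ \Xi_n^{-1/2}\gamma_n\big)\Big| .
\end{equation}
By \eqref{claim}, this vector differs from the ideal one by $O(\sqrt n\,b_n^2+\beta^3\ell_n)=O(t^3\eps\omega)$.
\end{proof}

For instance, as $\eps\to0$ with $\log n=o(\eps^{-2})$, the $99\%$ ellipsoid reported for a landmark contains it with probability tending to $0.99$.

\section{Optimality of the time scales}\label{sec:lim}

\subsection{The whole state}

The rotations of a map form a curved set, which a thin ellipsoid cannot contain. This effect is well known for poses \cite{Long}. It shows that the two cases of Theorem \ref{thm:nees} really differ.

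\begin{prop}\label{prop:full}
Let $d=2$ and assume \textup{(A1)--(A4)}. Suppose that $\hat X_0=\bar X_0$, that $P_0=\bar P_0$, and that the true initial heading and positions are drawn from this Gaussian prior. Suppose also that the true displacements are $T_{k-1}^{-1}T_k=\bar T_{k-1}^{-1}\bar T_k$. Then for $y>0$ and $n\ge1$,
\[
\PP\big(\xi_n^TP_n^{-1}\xi_n\le y\big)\le C\Big(\frac{y}{n\eps^2}\Big)^{1/4}+C\exp\Big(-\frac{c}{\eps^2\ell_n}\Big).
\]
In particular, if $n\eps^2\to\infty$ and $\eps^2\log n\to0$, the NEES of the whole state tends to infinity in probability.
\end{prop}

\begin{proof}
Let $\theta_0\in\RR$ be the initial heading and let $q^j=R_0^T(p^j-x_0)$. The vector $(\theta_0,x_0,p)$ is Gaussian, with covariance between $c\eps^2I$ and $C\eps^2I$. The map $(\theta_0,x_0,p)\mapsto(\theta_0,x_0,q)$ preserves Lebesgue measure, and $|q-\bar q|\le C|(\theta_0,x_0,p)-(\bar\theta_0,\bar x_0,\bar p)|$. So the density of $(\theta_0,x_0,q)$ is at most
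\begin{equation}\label{dens}
C\eps^{-3-2K}\exp\big(-c(|x_0-\bar x_0|^2+|q-\bar q|^2)/\eps^2\big).
\end{equation}
The odometry and the observations depend only on $q$ and on the noises $w_k,V_k$. The same is thus true of $\hat p_n$.

By (A3) we may number the landmarks so that $|\bar p^1-\bar p^2|\ge c$. Let $v=\hat p_n^1-\hat p_n^2$ and
\[
\varphi=v^T(p^1-p^2-v)=v^Te^{\theta_0^\wedge}(q^1-q^2)-|v|^2 .
\]
Since $v^T\alpha^\wedge v=0$, relation \eqref{map} gives $|\varphi|\le C|v||s_n|$.

Take $t^2=c/(\eps^2\ell_n)$ with $c$ small. If $t<1$ there is nothing to prove. Otherwise, on the event of Step 6, we have $|\theta_0-\bar\theta_0|\le1$, and $|v|$ and $|q^1-q^2|$ are bounded above and below. If in addition the NEES is at most $y$, then \eqref{fullnees} gives $|\varphi|\le\delta:=C\eps\sqrt{y/n}$.

For fixed $q$ and noises, $\varphi$ is a constant plus a sinusoid in $\theta_0$, of amplitude $|v||q^1-q^2|$. When this amplitude is bounded below, the set of $\theta_0$ with $|\theta_0-\bar\theta_0|\le1$ and $|\varphi|\le\delta$ has measure $O(\sqrt\delta)$. Integrating \eqref{dens} gives a probability $O(\sqrt\delta/\eps)$. Adding $e^{-t^2}$ completes the proof.
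\end{proof}

Correct unobservable directions are thus not enough to make the full covariance matrix consistent on long runs.

\subsection{The pose}

Theorem \ref{thm:main} guarantees a pose error $O(\eps)$, with probability $0.99$ say, at any time $n\le\exp(c/\eps^2)$ when $\eps$ is small. Under our assumptions only the constant $c$ can be improved, whatever the algorithm. The proof uses the classical second moment method \cite{IS}.

\begin{prop}\label{prop:none}
There is a family of planar range-only problems, differing only by the true trajectory and satisfying \textup{(A1)--(A4)} with common constants, with the following property. For every $\eps>0$, every $n\ge8\exp(4/\eps^2)$ and every estimator $\hat x_n$, one of these problems has $\PP(|\hat x_n-x_n|\ge1)\ge3/8$.
\end{prop}

\begin{proof}
Take $\tilde h(q)=|q|$ and two landmarks $(0,0)$ and $(1,0)$, always visible, with $\tilde R_k=I$. Let $Q_k=I$ for even $k$ and $Q_k=\mathrm{diag}(0,1,1)$ for odd $k$. For $j$ odd or infinite, trajectory number $j$ has zero heading and
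\[
x_k=(k\bmod2,\ 1)\ \text{ for }k<j,\qquad x_k=(k\bmod2,\ -1)\ \text{ for }k\ge j .
\]
Take $\bar X_k=X_k$, the odometry $\Omega_k=\exp(-w_k)T_{k-1}^{-1}T_k$, and a common initialization with $Z=I$. Among any three consecutive positions, two consecutive ones lie on the same side of the axis, and they see each landmark from two independent directions. The assumptions therefore hold with $\tau=3$ and a common $C_0$.

All trajectories produce the same ranges. The law of the data for $j$ finite differs from that for $j=\infty$ in one independent Gaussian coordinate only. This is the second component of the translation of $\Omega_j$, whose mean is shifted by $-2$.

Under $j=\infty$, the likelihood ratios for the odd $j\le n$ are thus independent, with mean $1$ and second moment $\exp(4/\eps^2)$. There are at least $n/2$ of them, so their average has variance at most $1/4$. Hence the uniform mixture of these laws is within total variation distance $1/4$ of the law for $j=\infty$.

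Use the sign of the second coordinate of $\hat x_n$ as a test between the two. Its two error probabilities sum to at least $3/4$, so one of them is at least $3/8$. A wrong decision implies $|\hat x_n-x_n|\ge1$.
\end{proof}

\section{Conclusion}

With small Gaussian noise and persistent excitation on a bounded map, the IEKF-SLAM of \cite{BB} is consistent in the statistical sense. Its true error follows that of the ideal filter. Its confidence regions for the pose and for each landmark have asymptotically their nominal level when $\log n=o(\eps^{-2})$. For the whole state this holds when $n=o(\eps^{-2})$, and can fail afterwards.

Unlike Proposition \ref{prop:BB}, these results need the noise to be small. The constants depend on the number of landmarks and on the revisit time, and we have not estimated them. We control the law of the NEES but not its expectation, since nothing is proved on the exceptional event. Finally, Proposition \ref{prop:none} uses an ambiguous sensor. For relative position measurements the pose might remain consistent even longer, and we leave this question open.

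\appendix
\section{Estimates for the ideal filter}

\subsection{Proof of Proposition \ref{prop:ideal}}

Write $\mathcal Q_k=\bar A_kQ_k\bar A_k^T$.

\emph{Upper bounds.} The ideal filter is the optimal estimator for the linear model in which $g$ and $s$ are constant, $r_k=r_{k-1}+\bar A_kw_k$, and $\bar D_k(Ss-\bar Nr_k)+V_k$ is observed. On the window $n-\tau<k\le n$, this observation equals $\bar D_k(Ss-\bar Nr_n)$ plus a bounded linear function of the noises of the window. By (A3), least squares estimate $(s,r_n)$ with an error that is again a bounded linear function of those noises. Disjoint windows give independent errors, so we may average $\lfloor n/\tau\rfloor$ such estimates of $s$. By optimality, $\bar\Sigma_n=O(1)$, $\|\bar r_n\|_2=O(\eps)$ and $\bar M_n=O(1/n)$. For $n<\tau$ the prior gives these bounds.

\emph{Lower bound.} Since $\bar\Sigma_k^-$ is bounded,
\[
\bar\Sigma_k^{-1}=(\bar\Sigma_k^-)^{-1}+(\bar H_k^r)^T\tilde R_k^{-1}\bar H_k^r\preceq C(\bar\Sigma_k^-)^{-1}.
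\]
So $\bar\Sigma_k\succeq c(\bar\Sigma_{k-1}+\mathcal Q_k)$. We iterate $\tau$ times and use (A3), or go back to time $0$ if $k<\tau$. This gives $\bar\Sigma_k^{-1}=O(1)$.

\emph{Exponential decay.} Let $y_k=\bar\Phi_k^Ty_{k-1}$, that is, $y_{k-1}=y_k+\bar\Sigma_{k-1}^{-1}\mathcal Q_ky_k$. Let $\mathcal W_k=y_k^T\bar\Sigma_ky_k$. Then
\[
\mathcal W_{k-1}\ge y_k^T(\bar\Sigma_{k-1}+2\mathcal Q_k)y_k\ge\mathcal W_k+y_k^T\mathcal Q_ky_k .
\]
Put $\mathcal D=\sum_{k=n+1}^{n+\tau}y_k^T\mathcal Q_ky_k$. On this window $|y_k-y_n|^2\le C\mathcal D$. Hence (A3) gives
\[
|y_n|^2\le C_0\sum_{k=n+1}^{n+\tau}y_n^T\mathcal Q_ky_n\le C\mathcal D .
\]
So $\mathcal W_{n+\tau}\le\mathcal W_n-\mathcal D\le(1-c)\mathcal W_n$, and the products of the $\bar\Phi_k$ decay exponentially. So do those of the $\bar F_k$, because $\bar F_k=\bar\Sigma_k\bar\Phi_k^T\bar\Sigma_{k-1}^{-1}$.

\emph{The other blocks.} By \eqref{upd}, $\bar\Gamma_n=O(1)$, and then $\bar M_n^{-1}=O(n)$. We have $\bar\Lambda_n^r=\bar\Lambda_0^r\bar\Phi_1\cdots\bar\Phi_n=O(\lambda^n)$. By \eqref{LXi}, $\bar\Lambda_n^s$ and $\bar\Xi_n$ are bounded, and $\bar\Xi_n\succeq\bar\Xi_0\succeq cI$. \qed

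\subsection{Proof of Proposition \ref{prop:beta}}

All barred errors and innovations are jointly Gaussian and centered. By the above, $\bar z_k$, $\bar r_k$, $\bar\mu_k$ and $\delta\bar r_k$ have $L^2$ norm $O(\eps)$, while $\delta\bar s_k$ and $\Upsilon_k^i$ have $L^2$ norm $O(\eps/k)$.

\emph{Independence.} The innovation $\bar z_j$ is independent of $\bar\zeta_j$ and of the later noises. It is thus independent of $\bar r_k$ for $k\ge j$, and of $\bar z_k,\bar\mu_k$ for $k>j$. By the proof of Proposition \ref{prop:rec}(i), $\bar\mu_j$ is independent of $(\bar s_{j-1},\bar r_j^-)$. It is also independent of $V_j$ and of the later noises. These variables determine $\bar z_k$ for $k\ge j$ and $\bar\mu_k$ for $k>j$. So all the $\bar z_k$ and $\bar\mu_k$ are mutually independent.

\emph{Second moments.} We claim that each sequence in \eqref{list} satisfies
\begin{equation}\label{L2}
\Big\|\sum_{k=j}^nf_k\Big\|_2\le C\eps^\sigma j^{-1/2}.
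\end{equation}
In all cases $\|f_k\|_2=O(\eps^\sigma/k)$, so \eqref{L2} holds if the terms are orthogonal. This covers three of the sequences.
\begin{itemize}
\item The $\delta\bar s_k^i$ are independent and centered.
\item The $\Upsilon_{k-1}^i\bar\mu_k$ are independent and centered conditionally on the innovations.
\item For $l<k$, the centered factor $\delta\bar s_l^i$ is independent of $(\bar r_l,\delta\bar s_k^i,\bar r_k)$. So the $\delta\bar s_k^i\bar r_k$ are orthogonal.
\end{itemize}
Next, $\sum_{k=j}^n\Upsilon_{k-1}^i\bar E_k=\sum_l\delta\bar s_l^i\,c_l$, with deterministic matrices $c_l=O(\lambda^{\max(j-l,0)})$. Its second moment is $O(\eps^2\sum_l|c_l|^2/l^2)=O(\eps^2/j)$.

Finally, the terms $\delta\bar s_k^i\delta\bar r_k$ are independent, so only their means remain to be treated. We have $(\bar s_{k-1},\bar r_k^-)=(\bar s_k,\bar r_k)+(\delta\bar s_k,\delta\bar r_k)$ with independent summands, and $w_k$ is independent of $\bar s_{k-1}$. Therefore
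\[
\EE[\delta\bar s_k\,\delta\bar r_k^T]=\EE[\bar s_{k-1}\bar r_{k-1}^T]-\EE[\bar s_k\bar r_k^T].
\]
The means telescope, and $\EE[\bar s_k\bar r_k^T]=\eps^2\bar M_k\bar\Gamma_k^T=O(\eps^2/k)$. This proves \eqref{L2}.

\emph{Suprema.} We use Gaussian hypercontractivity \cite[Theorem 5.10]{Janson}: if $f$ is a polynomial of degree at most $\sigma$ in jointly Gaussian variables, or an $L^2$ limit of such polynomials, then $\|f\|_q\le(q-1)^{\sigma/2}\|f\|_2$ for $q\ge2$. By \eqref{L2}, the tails $\mathcal T_j=\sum_{k\ge j}f_k$ exist in $L^2$. For $q\ge8$,
\[
\EE\sup_j\big(j^{1/4}|\mathcal T_j|\big)^q\le(Cq^{\sigma/2}\eps^\sigma)^q\sum_jj^{-q/4}\le2\,(Cq^{\sigma/2}\eps^\sigma)^q .
\]
As $\sum_{k=j}^nf_k=\mathcal T_j-\mathcal T_{n+1}$, the variable $\sup_{j,n}\big(j^{1/4}|\sum_{k=j}^nf_k|\big)^{1/\sigma}$ has $L^q$ norm $O(\sqrt q\,\eps)$ for all $q\ge1$.

The same bound holds for $\sup_n\nu_n/\sqrt{\ell_n}$, by a union bound on Gaussian tails. It also holds for $\sup_n\big(\frac1{n+1}\sum_{k\le n}\nu_k^3\big)^{1/3}$. Indeed we may write $\nu_k\le C\eps|\mathcal G_k|$ with independent standard Gaussian vectors $\mathcal G_k$ of a fixed dimension. The sample means of $|\mathcal G_k|^3$ form a reverse martingale. By Doob's inequality, their supremum has $L^q$ norm at most $2\||\mathcal G_0|^3\|_q=O(q^{3/2})$ for $q\ge2$.

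We take for $\beta$ the maximum of $\eps$ and of these finitely many suprema. \qed

\begin{thebibliography}{99}
\bibitem{Bailey} T. Bailey, J. Nieto, J. Guivant, M. Stevens, E. Nebot. Consistency of the EKF-SLAM algorithm. \emph{IROS}, 2006.
\bibitem{BS} Y. Bar-Shalom, X. R. Li, T. Kirubarajan. \emph{Estimation with Applications to Tracking and Navigation}. Wiley, 2001.
\bibitem{BB} A. Barrau, S. Bonnabel. An EKF-SLAM algorithm with consistency properties. arXiv:1510.06263, 2015.
\bibitem{BBstable} A. Barrau, S. Bonnabel. The invariant extended Kalman filter as a stable observer. \emph{IEEE Trans. Automatic Control} 62(4), 2017.
\bibitem{Brossard} M. Brossard, A. Barrau, S. Bonnabel. Exploiting symmetries to design EKFs with consistency properties for navigation and SLAM. \emph{IEEE Sensors Journal} 19(4), 2019.
\bibitem{DP} J. Deyst, C. Price. Conditions for asymptotic stability of the discrete minimum-variance linear estimator. \emph{IEEE Trans. Automatic Control} 13(6), 1968.
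\bibitem{Diss} G. Dissanayake, P. Newman, S. Clark, H. Durrant-Whyte, M. Csorba. A solution to the simultaneous localization and map building (SLAM) problem. \emph{IEEE Trans. Robotics and Automation} 17(3), 2001.
\bibitem{Friedland} B. Friedland. Treatment of bias in recursive filtering. \emph{IEEE Trans. Automatic Control} 14(4), 1969.
\bibitem{HMR} G. P. Huang, A. I. Mourikis, S. I. Roumeliotis. Observability-based rules for designing consistent EKF SLAM estimators. \emph{Int. J. Robotics Research} 29(5), 2010.
\bibitem{IS} Yu. I. Ingster, I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JU} S. J. Julier, J. K. Uhlmann. A counter example to the theory of simultaneous localization and map building. \emph{ICRA}, 2001.
\bibitem{Long} A. W. Long, K. C. Wolfe, M. J. Mashner, G. S. Chirikjian. The banana distribution is Gaussian: a localization study with exponential coordinates. \emph{Robotics: Science and Systems}, 2012.
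\bibitem{Njiasse} I. Mbouandi Njiasse, F. Ouabo Kamkumo, R. Wunderlich. Convergence of the extended Kalman filter with small and state-dependent noise. arXiv:2511.10814, 2025.
\bibitem{MR} A. I. Mourikis, S. I. Roumeliotis. Analytical characterization of the accuracy of SLAM without absolute orientation measurements. \emph{Robotics: Science and Systems}, 2006.
\bibitem{Picard} J. Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM J. Applied Mathematics} 51(3), 1991.
\bibitem{RTS} H. E. Rauch, F. Tung, C. T. Striebel. Maximum likelihood estimates of linear dynamic systems. \emph{AIAA Journal} 3(8), 1965.
\bibitem{Reif} K. Reif, S. G\"unther, E. Yaz, R. Unbehauen. Stochastic stability of the discrete-time extended Kalman filter. \emph{IEEE Trans. Automatic Control} 44(4), 1999.
\bibitem{Song} Y. Song, L. Zhao, S. Huang. Affine EKF: exploring and utilizing sufficient and necessary conditions for observability maintenance to improve EKF consistency. arXiv:2412.10809, 2024.
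\bibitem{Triggs} B. Triggs, P. McLauchlan, R. Hartley, A. Fitzgibbon. Bundle adjustment: a modern synthesis. In \emph{Vision Algorithms: Theory and Practice}, Springer, 2000.
\bibitem{Xu} M. Xu, X. Yu, H. Sier, S. Huang, T. Westerlund. Consistent distributed invariant EKF SLAM with point and object features. arXiv:2610.31221, 2026.
\bibitem{Zhang} T. Zhang, K. Wu, J. Song, S. Huang, G. Dissanayake. Convergence and consistency analysis for a 3-D invariant-EKF SLAM. \emph{IEEE Robotics and Automation Letters} 2(2), 2017.
\end{thebibliography}

\end{document}
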